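# The Rank Needed for Sobolev Training of Low-Rank Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev losses and low-rank layers have both been proposed as remedies for the slow learning of high frequencies. We ask whether the two can be combined safely. Replacing the $L^2$ error by an $H^s$ error leaves the global minimizers unchanged, and one channel suffices to represent any scalar target. We show that the change of norm nevertheless creates spurious valleys when the rank is small, however wide or deep the rest of the network is. For $s>d/2$, where $d$ is the input dimension, they disappear exactly at rank $2d+1$. For smaller $s$ we locate the threshold of two-block networks to within one channel, at about $4s$ and independently of $d$. It equals one for $L^2$. For $H^1$ it equals three on an interval and two in every higher dimension. The valleys come from linking numbers of the hidden representation, and the paths that avoid them come from Morse theory.

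## 1 Introduction

A low-rank random-feature (RF-LR) network alternates wide layers of frozen features with a few trainable channels. With two blocks it computes $g\circ f$, where $f$ maps the input into $\mathbb R^r$. The paper [1] gives a conditional global convergence theorem for this model at every rank, for pointwise losses. It also suggests, from proxy curves, that Sobolev-weighted losses favor larger ranks. Can a change of norm make a rank untrainable, even though that rank still represents the target exactly?

The question matters because derivative losses are used to counter spectral bias [3, 21] and to solve differential equations. The argument of [1] needs the backpropagated signal $\nabla g\circ f$ to be nonzero almost everywhere. A Sobolev norm, however, detects errors on sets of measure zero.

A small example shows what goes wrong. Suppose a rank-two network has learned $\sin x\sin 2x$ as the product of its two channels, and we fine-tune it to
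$$y(x)=\sin x\sin 2x+\delta\cos x .$$
The initial error is $O(\delta)$. We prove that every continuous path to an exact fit crosses an $H^1$ barrier whose height does not depend on $\delta$. The barrier vanishes if we add a third channel or return to the $L^2$ loss.

The general answer depends on the integer
$$k=\min\{d,\lceil 2s\rceil-1\}\qquad(k=0\text{ if }s=0).\tag{1}$$
This is the largest dimension of a typical slice on which the $H^s$ norm controls the uniform norm. The least rank from which on no target has a spurious valley is as follows.

| Loss | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $0\le s\le 1/2$ | 1 | 1 | 1 | 1 |
| $1/2<s\le1$ | 3 | 2 | 2 | 2 |
| $1<s\le3/2$ | 3 | 5 | 4 or 5 | 4 or 5 |
| $3/2<s\le2$ | 3 | 5 | 7 | 6 or 7 |

**Contributions.** We prove three things.

- Spurious valleys exist for every $r\le 2k-1$, and also for $r=2d$ when $s>d/2$. Additional width does not remove them.
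- There are none for $r\ge2k+1$, even when $r$ is far smaller than $d$. There are also none for $r=2$ when $s\le1$ and $d\ge2$.
- For $s>d/2$, the threshold $2d+1$ is exact at every depth and output dimension.

One rank is left undecided for two blocks: $r=2k$ when $1<s\le d/2$.

## 2 Related Work

This section compares the results with earlier landscape theory and credits the topological ideas that we use.

**Valleys and mean-field convergence.** Freeman and Bruna [4] and Venturi, Bandeira, and Bruna [18] studied descent paths and spurious valleys, and Nguyen [13] proved connectivity when a layer is wider than the sample size. The negative result of [18] fixes the width and then chooses the data. Here one smooth, noiseless target defeats all large widths at once. The mean-field results [1, 12] concern pointwise losses. Littwin et al. [11] derived the dynamics of infinitely wide networks with bottlenecks. We know of no earlier threshold relating rank to the order of the loss.

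**Topology of narrow networks.** Linking and degree have been used to show that narrow networks cannot represent certain functions [15, 20]. Whitney's embedding theorem has been used to bound the width needed for approximation [8, 16]. Our obstruction concerns representable targets, and the link lies in the initial hidden representation. Sufficiency of rank $2d+1$ follows quickly from Whitney's theorem. The new statements are its necessity for $s>d/2$ and the smaller thresholds for $s\le d/2$.

**Sobolev maps and Morse theory.** Reading homotopy invariants on typical slices comes from the theory of Sobolev maps [5, 19]. Projecting away from a generic translate of a singular set is an idea used by Hardt and Lin [6]. We move and cancel critical points by the methods of Morse and Smale [17], in the forms given by Laudenbach [9, 10].

## 3 Too Few Channels Trap Sobolev Training

This section defines the landscape and states the barrier theorem.

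An RF-LR block has the form
$$z\mapsto\frac1n\sum_{j=1}^n w_j\,\varphi(\langle L_j,z\rangle+b_j),\tag{2}$$
with $L_j,b_j$ frozen and $w_j$ trained. It is linear in its weights, and wide blocks approximate every smooth map. We therefore work with the maps themselves and return to weights in Section 5.

### 3.1 Function-Space Formulation

Let $\Omega=(-10,10)^d$ and $s\ge0$. Any other cube gives the same results. A *network of rank $r\ge1$* is a pair
$$(f,g)\in C^\infty(\bar\Omega;\mathbb R^r)\times C^\infty(\mathbb R^r),$$
with the topology of smooth convergence on compact sets. For a target $y$, smooth on $\bar\Omega$ unless stated otherwise, its error is
$$E(f,g)=\|g\circ f-y\|_{H^s(\Omega)} .\tag{3}$$
The network $f=ye_1$, $g(z)=z_1$ has error zero. A *spurious valley* is a path component of a set $\{E<\kappa\}$ on which $\inf E>0$.

**Theorem 3.1 (Topological barrier).** *Suppose that $r\le2k-1$, or that $s>d/2$ and $r=2d$. There are a network $(f^\circ,g^\circ)$, a smooth function $\chi$, and constants $\kappa,\eta,c>0$ such that the following holds for every $\delta>0$ and the target $y=g^\circ\circ f^\circ+\delta\chi$.*

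*Let $f_t(x)\in\mathbb R^r$ be continuous in $(t,x)\in[0,1]\times\bar\Omega$, with $\|f_0-f^\circ\|_\infty<\eta$. Let each $g_t$ be continuous. If $E(f_t,g_t)\le\kappa$ for all $t$, then $E(f_t,g_t)\ge c\delta$ for all $t$.*

Since $E(f^\circ,g^\circ)=\delta\|\chi\|_{H^s}$, this network lies in a spurious valley for small $\delta$. The barrier is then arbitrarily high relative to the initial error. The theorem does not depend on how $f$ and $g$ are parametrized. It even lets $g_t$ jump in time, so refitting the outer block exactly does not help.

**Proof idea.** The map $f^\circ$ sends a disc and a sphere to sets that cross once. The target separates the rim of the disc from the sphere by a fixed gap, so their images remain linked while the error is small. Linking forces a collision $f(x)=f(x')$ between two points whose labels differ by $\delta$. When $s\le d/2$ the error is controlled only on most translates of these sets, so we follow the linking number of the majority of translates. Appendix A gives the proof.

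A valley can also contain a true local minimum whose backpropagated signal is nonzero almost everywhere. Thus the implication from stationarity to optimality used in [1] does not extend to Sobolev losses.

**Proposition 3.2 (Spurious local minimum).** *Let $s>d/2+1$ and $r=2d$. For some $y\in H^s(\Omega)$ there is a local minimizer $(f^\circ,g^\circ)$ with $E(f^\circ,g^\circ)>0=\inf E$, such that $\nabla g^\circ\circ f^\circ$ has only finitely many zeros.*

## 4 Enough Channels Remove Every Spurious Valley

This section states the converse, which applies even when the rank is much smaller than the input dimension.

**Theorem 4.1 (No spurious valleys).** *Suppose that $r\ge2k+1$, or that $r=2$, $s\le1$ and $d\ge2$. For every smooth target, every network $(f,g)$ and every $\varepsilon>0$, there is a path from $(f,g)$ to a network of error zero along which*
$$E\le E(f,g)+\varepsilon .$$
*If also $r\ge2$, every set $\{E<\kappa\}$ is path connected.*

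**Proof idea.** One can change the output by moving $f(x)$ along the gradient lines of $g$, until a critical point blocks the motion. A critical point of index $i$ can be raised out of the way by changing $g$ near a set of codimension $i$. It can be lowered by changing $g$ near a set of codimension $r-i$. If $r\ge2k+1$, one of these codimensions exceeds $k$, and such changes can be made at arbitrarily small $H^s$ cost. We then contract the image of $f$ onto a single gradient line, where fitting is a convex problem. Appendix B gives the proof. At rank two the saddles cannot be moved in this way, and Appendix C cancels them one at a time.

## 5 Consequences for Random-Feature Networks

This section extends the threshold to greater depth and translates the results into statements about weights.

**Corollary 5.1 (Every depth).** *Let $s>d/2$. Consider compositions $h_L\circ\dots\circ h_1$ of smooth blocks, with $L\ge2$, hidden ranks $r_1,\dots,r_{L-1}$ and any output dimension. No smooth target has a spurious valley if and only if $\min_jr_j\ge2d+1$.*

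*Proof.* Let $r=\min_jr_j$. Suppose $r\le2d$. Realize the network of Theorem 3.1 in the first output coordinate, using coordinate inclusions and projections as the middle blocks. Cutting any path at a layer of rank $r$ gives a path to which that theorem applies.

Suppose $r\ge2d+1$. Embeddings are then dense among smooth maps $\bar\Omega\to\mathbb R^{r_j}$ [7]. Perturb $h_1$ to an embedding. Small perturbations of $h_2\circ h_1$ now extend, through a tubular neighborhood, to small perturbations of $h_2$. Inductively we make $h_{L-1}\circ\dots\circ h_1$ an embedding. Some last block then fits the target exactly, and the error decreases along the segment to it. □

**Corollary 5.2 (Finite width).** *In (2), let $\varphi$ be smooth and not a polynomial, and let the pairs $(L_j,b_j)$ be i.i.d. with full support. The following hold almost surely.*

1. *In Theorem 3.1, let $\delta\|\chi\|_{H^s}<\kappa$. At all large widths, gradient flow on $E^2$ started in some nonempty open set of weights keeps $E\ge c\delta$ forever. The infimum of $E$ over weights tends to zero with the width.*
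2. *Under the hypotheses of Theorem 4.1, fix a finite-width network and $\varepsilon>0$. After enough features are appended with zero weights, some path of weights reaches $E\le\varepsilon$ without exceeding the initial error by more than $\varepsilon$.*

*Proof.* Ridge functions of a smooth non-polynomial activation span a dense subspace of $C^{\lceil s\rceil}$ on compact sets [14, Theorem 4.1]. So do the sampled features, because their parameters are almost surely dense. The error is continuous in this topology. For part 1, approximate $(f^\circ,g^\circ)$ and $(ye_1,z_1)$, and note that gradient flow never increases $E$. For part 2, approximate the path of Theorem 4.1 on a fine time grid and interpolate the weights linearly. □

**Mean-field ReLU blocks.** Take uniform unit directions, biases uniform on $[-R,R]$, and square-integrable weights. A block with $n$ inputs then realizes exactly $H^{(n+3)/2}$ on the ball $B_R$, with equivalent norms [2]. The map from weights to functions thus has a bounded linear right inverse. Suppose $\bar\Omega\subset B_R$. The rescaling $(f,g)\mapsto(\lambda f,g(\cdot/\lambda))$ keeps the channels inside $B_R$ without changing the output. After it, the networks and paths of both theorems are realized by mean-field weights.

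## 6 Conclusion

The rank needed for descent depends on the loss, although the rank needed for representation does not. In three dimensions, one channel represents every scalar target and has no spurious $L^2$ valley. Excluding spurious $H^2$ valleys takes exactly seven.

These are statements about population landscapes. We do not estimate how often a standard initialization is trapped. The paths of Theorem 4.1 use thin spikes that may require large weights, and we do not claim that gradient flow finds them. For $s\le d/2$, the threshold at greater depth remains open, as does the rank $r=2k$ when $s>1$.

## A Proof of the Topological Barrier

This section proves Theorem 3.1 and Proposition 3.2. Write $v^\circ=g^\circ\circ f^\circ$ and $e_t=g_t\circ f_t-y$.

We use the Brouwer degree at $0$ of a continuous map from a compact oriented $r$-manifold to $\mathbb R^r$ that has no zero on the boundary. It is invariant under homotopies with no boundary zero. A nonzero degree forces a zero.

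### A.1 The case $r=2d$, $s>d/2$

Set
$$f^\circ(x)=(\sin x_i,\sin2x_i)_{i\le d},\qquad g^\circ(z)=\sum_{i\le d}z_{2i-1}z_{2i},\qquad\chi(x)=\sum_{i\le d}\cos x_i .$$
Then $y=\sum_i(2\sin^2x_i+\delta)\cos x_i$. Let $D=[-\pi/4,\pi/4]^d$ and $B=D+\pi\mathbf 1$. We have $y\ge\delta/\sqrt2$ on $D$ and $y\ge1/\sqrt2$ on $\partial D$. The same bounds hold for $-y$ on $B$ and $\partial B$.

Consider $\Phi_f(x,x')=f(x)-f(x')$ on $D\times B$. For $f=f^\circ$ and $x'=u+\pi\mathbf 1$, its components are $\sin x_i+\sin u_i$ and $\sin2x_i-\sin2u_i$. The only zero is $x=u=0$, with Jacobian $(-4)^d$. Hence the degree is $\pm1$ for all $f$ uniformly close to $f^\circ$.

By Sobolev embedding, we can choose $\kappa$ so that $E\le\kappa$ implies $\|e_t\|_\infty\le1/4$. On $\partial(D\times B)$ we have $y(x)-y(x')\ge1/\sqrt2>1/2$, so $f_t(x)\ne f_t(x')$ there. The degree therefore stays nonzero, and at every time some $(x,x')\in D\times B$ has $f_t(x)=f_t(x')$. This gives
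$$2\|e_t\|_\infty\ge y(x)-y(x')\ge\sqrt2\,\delta ,$$
and hence $E\ge c\delta$. □

*Proof of Proposition 3.2.* Keep $f^\circ,g^\circ,D,B$. For $(x,x')\in D\times B$, let $R_{x,x'}\in H^s(\Omega)$ be the Riesz representative of $e\mapsto e(x)-e(x')$, divided by its norm. It is Lipschitz in $(x,x')$ because $H^s\subset C^1$. Take $y=v^\circ+\delta R_{0,\pi\mathbf 1}$, so that $E(f^\circ,g^\circ)=\delta$.

Any $f$ close to $f^\circ$ has a collision $(x,x')\in D\times B$. Let $\varrho$ be its distance from $(0,\pi\mathbf 1)$. Then $v^\circ(x)-v^\circ(x')\ge c_1\varrho^2$, and
$$\langle R_{0,\pi\mathbf 1},R_{x,x'}\rangle=1-\tfrac12\|R_{0,\pi\mathbf 1}-R_{x,x'}\|^2\ge1-C\varrho^2 .$$
Since $g\circ f\perp R_{x,x'}$ for every $g$, we obtain, for small $\delta$,
$$E(f,g)\ge\langle y,R_{x,x'}\rangle\ge c_2\varrho^2+\delta(1-C\varrho^2)\ge\delta .$$
Smooth functions are dense in $H^s$, so $\inf E=0$. Finally, $\nabla g^\circ\circ f^\circ$ vanishes only on $\pi\mathbb Z^d$. □

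### A.2 The case $r\le2k-1$

**Lemma A.1 (Typical translates).** *Let $Y$ be a compact smooth manifold of dimension less than $2s$, possibly with boundary, and let $\psi:Y\to\mathbb R^d$ be smooth. For continuous $e\in H^s(\mathbb R^d)$,*
$$\int_{\mathbb R^d}\max_{\tau\in Y}|e(\psi(\tau)+w)|^2\,dw\le C\|e\|_{H^s}^2 .$$
*The constant depends on $\psi$ only through a bound on its $C^{\lceil s\rceil}$ norm.*

*Proof.* For Schwartz $e$, Sobolev embedding on $Y$ and Plancherel's theorem in $w$ bound the left side by
$$C\int\|e(\psi+w)\|_{H^s(Y)}^2\,dw=C'\int|\hat e(\xi)|^2\,\|\exp(i\xi\cdot\psi)\|_{H^s(Y)}^2\,d\xi .$$
Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives $\|\exp(i\xi\cdot\psi)\|_{H^s(Y)}\le C(1+|\xi|)^s$. Truncation, mollification and Fatou's lemma give the general case. □

We apply the lemma to $e_t$ multiplied by a fixed cutoff that is supported in $\Omega$ and equals one on all the sets below.

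**Step 1: a linked initialization.** Put $q=\lfloor r/2\rfloor+1$ and $p=r-q$. Then $1\le p+1\le q\le k$. Let $D$ be the closed unit ball of $\mathbb R^q\subset\mathbb R^d$, translated by $-5e_1$. Let $B$ be the unit sphere of $\mathbb R^{p+1}\subset\mathbb R^d$, translated by $5e_1$. Choose a smooth $f^\circ$ such that, for $|u|\le2$,
$$f^\circ(u-5e_1)=(u_1,\dots,u_q,0,\dots,0),\qquad f^\circ(u+5e_1)=(1+u_1,0,\dots,0,u_2,\dots,u_{p+1}).$$
On $D\times B$, the map $f^\circ(x)-f^\circ(x')$ has the single zero $(-5e_1,4e_1)$, which is regular and interior. Its degree is $\pm1$.

Choose $g^\circ$ with values in $[0,1]$, equal to $1$ near $f^\circ(\partial D)$ and to $0$ near $f^\circ(B)$. Choose $\chi$ equal to $1$ near $D$ and to $0$ near $B$. For all $w$ in a small closed ball $U\subset\mathbb R^d$ about the origin,
$$y\ge1\text{ on }\partial D+w,\qquad y\ge\delta\text{ on }D+w,\qquad y=0\text{ on }B+w.\tag{4}$$

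**Step 2: most translates have the same degree.** Call $w\in U$ *separated* at time $t$ if $f_t(\partial D+w)$ and $f_t(B+w)$ are disjoint. The degree of $f_t(x+w)-f_t(x'+w)$ on $D\times B$ is then defined. Separation is an open condition on $(t,w)$, and the degree is locally constant.

Let $w$ be uniform in $U$. Let $a(t)$ be the probability that $w$ is separated with nonzero degree, and $a'(t)$ the probability that it is separated with degree zero. Both are lower semicontinuous by Fatou's lemma, and $a+a'\le1$. For small $\eta$ we have $a(0)=1$.

Take an independent copy $w'$. Suppose $|e_t|<1/2$ on $(\partial D\cup B)+[w,w']$. By (4), every point of the segment $[w,w']$ is separated, so $w$ and $w'$ have the same degree.

The manifolds $\partial D\times[0,1]$ and $B\times[0,1]$ have dimension at most $k<2s$. Apply Lemma A.1 to $\psi(x,\lambda)=x+\lambda u$, and then integrate over $u=w'-w$. By Markov's inequality, the supposition fails with probability at most $CE(f_t,g_t)^2$. For small $\kappa$ it follows that
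$$\max\{a,a'\}\ge a^2+a'^2\ge1-C\kappa^2\ge3/4 .$$

**Step 3: the majority persists.** The sets $\{a>1/2\}$ and $\{a'>1/2\}$ are open and disjoint, and they cover $[0,1]$. Hence $a(t)>1/2$ for all $t$. Each $w$ counted by $a(t)$ yields a collision between $D+w$ and $B+w$. By (4), the maximum of $|e_t|$ on $(D\cup B)+w$ is then at least $\delta/2$. Lemma A.1, applied to $D$ and to $B$, gives $E\ge c\delta$. □

## B Proof of Theorem 4.1 for $r\ge2k+1$

This section builds the descent path from two lemmas and classical Morse theory.

An *$\varepsilon$-move* is a path of networks whose output stays within $\varepsilon$ of its initial value in $H^s$. We will concatenate finitely many such moves, each with $\varepsilon$ as small as we wish.

Call a compact set $Z\subset\mathbb R^d$ *negligible* if there are functions $\zeta\in C_c^\infty(\mathbb R^d;[0,1])$, equal to one near $Z$, with arbitrarily small $H^s$ norm.

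**Lemma B.1.** *A compact set covered by countably many submanifolds of codimension at least $k+1$ is negligible.*

*Proof.* This is a standard capacity fact, which we prove in the form needed. If $k=d$, the set is empty. Otherwise $n=k+1\ge2s$. Take $\theta\in C_c^\infty(\mathbb R^n;[0,1])$ equal to one near $0$, and put $\theta_j=\theta(2^j\cdot)$. For $1\le j\le l$, Plancherel's theorem gives
$$|\langle\theta_j,\theta_l\rangle_{H^s}|\le C2^{-n(j+l)}\int(1+|\xi|)^n|\hat\theta(2^{-j}\xi)|\,d\xi\le C2^{-n(l-j)} .$$
So $N^{-1}\sum_{j\le N}\theta_j$ has norm $O(N^{-1/2})$. Multiplying by a fixed bump in the remaining variables settles the case of a compact piece of a submanifold inside one chart.

Next suppose that $Z'\subset Z$ is negligible, and that all compact subsets of $Z\setminus Z'$ are negligible. Choose $\zeta_1$ for $Z'$, and then $\zeta_2$ for $Z\setminus\operatorname{int}\{\zeta_1=1\}$. The function $\zeta_1+(1-\zeta_1)\zeta_2$ shows that $Z$ is negligible. In particular, finite unions of negligible sets are negligible.

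Finally, let $Z^*$ be the compact set of points with no negligible neighborhood in $Z$. If it is nonempty, Baire's theorem gives a closed ball, centered in $Z^*$, that meets $Z^*$ inside one chart piece. By the previous paragraph, this ball meets $Z$ in a negligible set, which is a contradiction. So $Z^*$ is empty, and compactness finishes the proof. □

**Lemma B.2 (Level correction).** *Let $X$ be a complete smooth vector field on $\mathbb R^r$. Let $G_t:\mathbb R^r\to\mathbb R$, $F_t:\bar\Omega\to\mathbb R^r$ and $v_t:\bar\Omega\to\mathbb R$ be smooth families for $t\in[0,1]$, with $XG_t>0$ wherever $X\ne0$. Let $Z_t$ be the set of $x$ such that $X(F_t(x))=0$, or $G_t$ omits the value $v_t(x)$ on the orbit of $F_t(x)$.*

*If every $Z_t$ is negligible, then for each $\varepsilon>0$ there is a smooth family $f_t$ such that $f_t(x)$ lies on the orbit of $F_t(x)$ and*
$$\|G_t\circ f_t-v_t\|_{H^s}\le\varepsilon\quad\text{for all }t.$$
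*If $G_0\circ F_0=v_0$, then $f_0=F_0$. If $Z_1$ is empty, we can require $G_1\circ f_1=v_1$.*

*Proof.* By the implicit function theorem, $Z=\{(t,x):x\in Z_t\}$ has open complement, so it is compact. A cutoff equal to one near $Z_{t_0}$ is therefore equal to one near $Z_t$ for $t$ close to $t_0$. A partition of unity in time gives a smooth $\zeta_t(x)\in[0,1]$, equal to one near $Z$, with $\sup_t\|\zeta_t\|_{H^s}$ as small as we wish. If $Z_1$ is empty, take $\zeta_1=0$. Put
$$u_t=v_t+\zeta_t\,(G_t\circ F_t-v_t).$$
Then $\|u_t-v_t\|_{H^s}\le C\|\zeta_t\|_{H^s}$, with $C$ independent of $\zeta$.

Off $Z$, the number $u_t(x)$ lies between two values of $G_t$ on the orbit of $F_t(x)$. Let $f_t(x)$ be the unique point of this orbit where $G_t=u_t(x)$. It is smooth in $(t,x)$ and equals $F_t(x)$ wherever $u_t=G_t\circ F_t$. This holds near $Z$, so $f_t$ extends smoothly by $F_t$. □

**Morse-theoretic facts.** Call $g$ *admissible* if it is Morse, has distinct critical values, and equals $|z|^2$ outside a compact set. An $\varepsilon$-move makes $g$ admissible: change it away from $f(\bar\Omega)$, then perturb it. We use two classical results.

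- **(M1)** [17]. There is a complete field $X$ with $Xg>0$ off the critical points, equal to the Euclidean gradient in a Morse chart around each of them, such that every orbit from one critical point to another strictly increases the index.
- **(M2)** [9, Lemma 2.1]. Suppose all orbits leaving a critical point $P$ rise above a level $\ell'$, and let $g(P)<\ell<\ell'$. Then there is a Morse function $G$ with the same pseudo-gradient $X$ and $G(P)=\ell$. It equals $g$ near the other critical points and outside a compact set. The result can be iterated, and its mirror version lowers a critical value.

Let $W^+(P)$ and $W^-(P)$ be the sets of points whose orbits start and end at $P$, respectively. Both contain $P$. If $P$ has index $i$, they are submanifolds of codimensions $i$ and $r-i$. Every orbit starts at a critical point and ends at a critical point or at infinity.

**Proposition B.3.** *Suppose $g$ is admissible and has no critical point of index $i$ with $r-k\le i\le k$. Then $(f,g)$ is joined to a network of error zero by a path on which $E\le E(f,g)+\varepsilon$. If $r\ge2$, the path can end at $(ye_1,z_1)$.*

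For $r\ge2k+1$ the index condition is empty, so this proves Theorem 4.1 in that range.

*Proof.* **Step 1: the exceptional set.** Call a critical point *high* if its index exceeds $k$, and *low* otherwise. Let
$$S=\bigcup_{P\text{ high}}W^+(P)\ \cup\bigcup_{P\text{ low}}W^-(P).$$
Each piece has codimension at least $k+1$. By Sard's theorem, a small translation makes a smooth extension of $f$ transverse to every piece. By Lemma B.1, compact subsets of $f^{-1}(S)$ and of its dilates are then negligible. Fix $x_0\in\Omega$ with $f(x_0)\notin S$, and put $v=g\circ f$.

**Step 2: move the critical values.** Let $M$ exceed $\|v\|_\infty$, $\|y\|_\infty$ and the absolute values of all critical values. In decreasing order of index $i$, raise each high point to the level $M+i$. In increasing order of index, lower each low point to $-M-k-1+i$. Facts (M1) and (M2) permit each step. Call the result $G$.

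An orbit outside $S$ starts at a low point and ends at a high point or at infinity. On such an orbit, the range of $(1-\lambda)g+\lambda G$ contains the range of $g$ for every $\lambda\in[0,1]$. Moreover, the range of $G$ contains $[-M,M]$.

**Step 3: contract onto one orbit.** Apply Lemma B.2 with $v_t=v$ to a smooth concatenation of two stages:

1. $F_t=f$, while $G_t$ moves linearly from $g$ to $G$.
2. $G_t=G$ and $F_t(x)=f(x_0+\lambda(x-x_0))$, while $\lambda$ decreases from $1$ to $0$.

By Step 2, $Z_t\subset F_t^{-1}(S)$. So each $Z_t$ is negligible, and the last one is empty. We obtain an $\varepsilon$-move to $(\gamma\circ v,G)$. Here $\gamma:[-M,M]\to\mathbb R^r$ parametrizes part of the orbit of $f(x_0)$ so that $G(\gamma(u))=u$.

**Step 4: fit the target.** Along the path $(\gamma\circ((1-t)v+ty),G)$, the error is $(1-t)\|v-y\|_{H^s}$.

If $r\ge2$, the embedded arc $\gamma$ is isotopic to $u\mapsto ue_1$: rescale it to its tangent line, then move the tangent vector to $e_1$. Isotopy extension [7] gives diffeomorphisms $h_t$ of $\mathbb R^r$ realizing this. The networks $(h_t\circ\gamma\circ y,\,G\circ h_t^{-1})$ have error zero. So do those obtained by then interpolating the outer function linearly to $z_1$. □

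## C Proof of Theorem 4.1 at Rank Two

This section removes the saddles when $r=2$, $s\le1$ and $d\ge2$.

The $H^1$ norm dominates the $H^s$ norm, so we measure moves and negligible sets in $H^1$. Let $g$ be admissible with at least one saddle. We construct an $\varepsilon$-move to a network whose outer function is admissible and has two fewer critical points. After finitely many such moves, Proposition B.3 applies.

At any stage, a small perturbation makes *every* fiber of $f$ negligible. Approximate $f$ by a polynomial map and add a small multiple of $(x_1^N,x_2^N)$, with $N$ larger than its degree. For fixed $x_3,\dots,x_d$, each fiber is finite by Bézout's theorem. The fibers are thus algebraic sets of codimension at least two, and Lemma B.1 applies. This is where $d\ge2$ is used.

**Step 1: choose a pair.** Count infinity as a maximum. For a finite extremum $Q$, let $P(Q)$ be the critical point nearest in value among those joined to $Q$ by an orbit. It is a saddle. Otherwise the joining orbits would be open and closed in the circle of orbits at $Q$. They would then fill the sphere $\mathbb R^2\cup\{\infty\}$, leaving no saddle.

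For some $Q$, only one orbit joins $Q$ and $P(Q)$. Suppose instead that there are always two, forming a Jordan curve $J(Q)$, and take an innermost such curve. Of the other two orbits at $P(Q)$, one lies inside $J(Q)$ and one outside. The inner one joins $P(Q)$ to an extremum $Q'$, and it is the only orbit that does. Hence $P(Q')\ne P(Q)$. Then $J(Q')$ lies strictly inside $J(Q)$, a contradiction.

Fix such a pair $Q$ and $P=P(Q)$. Assume $Q$ is a maximum; for a minimum, reverse all inequalities. Put $\ell=g(P)$ and $m=g(Q)$. The second orbit leaving $P$ ends at infinity or at another maximum. If necessary, raise that maximum above $m$ by (M2) and Lemma B.2, with $F_t=f$ and $v_t=g\circ f$. The sets $Z_t$ are finite unions of fibers, so this is an $\varepsilon$-move. Restore the fiber property and write $v=g\circ f$.

**Step 2: slide the pair uphill.** Let $\Gamma$ be the smooth arc from $Q$ through $P$ and along the second orbit up to level $m$. Choose coordinates $(a,b)$ near it such that
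$$\Gamma=[-1,1]\times\{0\},\qquad Q=(-1,0),\qquad P=(0,0),$$
and, near $\Gamma$, $W^-(P)=\{a=0\}$ and $W^+(P)\subset\{b=0\}$.

Take $\rho>0$ so small that distinct critical values differ by more than $2\rho$. Let $V=(-1-\eta,1+\eta)\times(-\eta,\eta)$. For small $\eta$, the only critical points in $\bar V$ are $P$ and $Q$, and:

(∗) On $V$ we have $\ell-\rho<g<m+\rho$. Every nonconstant orbit meeting $V$ starts at $P$ or below level $\ell-\rho$. It ends at $P$, at $Q$, or above level $m+\rho$.

Near $Q$ and the first orbit, this follows from the choice of $P$. Near $P$ and the second orbit, it follows from the Morse chart at $P$ and continuity of the flow.

Define an isotopy $h_t$ supported in $V$, and levels $\ell_t$, in two stages:

1. Keep $\ell_t=\ell$. By a horizontal isotopy supported in $\{a<0\}$, contract $[-1,0]\times\{0\}$ within itself into $[-\eta,0]\times\{0\}$.
2. Follow this by the time-$\tau$ flow of $\theta\,\partial_a$, where $\theta\in C_c^\infty(V;[0,1])$ equals one on $\Gamma$. Set $\ell_t=g(\tau,0)$, and stop when $\ell_t=m-\rho/2$.

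In the second stage, $W^-(P)\cap V$ moves into $\{0\le a\le\tau\}$, and $\Gamma$ moves into the part of the axis with $a\ge\tau-\eta$. For small $\eta$, both stages therefore satisfy
$$g\circ h_t<\ell_t+\rho\ \text{ on }W^-(P),\qquad g\circ h_t>\ell_t-\rho\ \text{ on }W^+(P)\cup\{Q\}.\tag{5}$$

By (M2) and linear interpolation, choose $G_t$ with $G_0=g$, pseudo-gradient $X$ and $G_t(P)=\ell_t$. It equals $g$ near the other critical points and near infinity. Set $F_t=h_t^{-1}\circ f$, so that $v=g\circ h_t\circ F_t$.

**Step 3: absorb the errors of size $\rho$.** Take $\beta\in C_c^\infty((-2\rho,2\rho);[0,1])$ equal to one on $[-\rho,\rho]$. Define $\psi_t$ by
$$\psi_t'(u)=(1-\beta(u-\ell_t))(1-\beta(u-m)),\qquad\psi_t(u)=u\ \text{ for large }u .$$
It is nondecreasing, and it is constant on the two *plateaus* $|u-\ell_t|<\rho$ and $|u-m|<\rho$. Since $\nabla v=0$ almost everywhere on each level set, the image of the measure $|\nabla v|^2dx$ under $v$ has no atoms. Together with $|\psi_t(u)-u|\le8\rho$, this gives
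$$\sup_t\|\psi_t\circ v-v\|_{H^1}\to0\qquad(\rho\to0).\tag{6}$$

We claim that some smooth family $v_t$ has two properties. First, $\psi_t\circ v_t=\psi_t\circ v$. Second, whenever $F_t(x)$ is not critical, $G_t$ takes the value $v_t(x)$ on its orbit. Both conditions are convex in $v_t(x)$. By a partition of unity, it suffices to satisfy them near each $(t,x)$. Put $z=F_t(x)$.

- If $z$ is not critical and $G_t$ takes the value $v(x)$ on its orbit, use $v$.
- If $z$ is not critical and that value is omitted, then $z\in V$. By (∗) and (5), the range of $G_t$ on the orbit has an endpoint, $\ell_t$ or $m$, within $\rho$ of $v(x)$. Use a constant that lies in this range and in the same plateau.
- If $z$ is critical and $z\ne Q$, use $G_t\circ F_t$. For $z\ne P$ this equals $v$ locally. For $z=P$ it lies in the same plateau as $v$, by (5).
- If $z=Q$, the ranges on nearby orbits contain $(\ell_t,m)$, and $\ell_t-\rho<v(x)<m+\rho$. Use $v$ if $v(x)\in(\ell_t,m)$. Otherwise use a constant of this interval in the same plateau as $v(x)$.

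At time zero, $v$ itself satisfies both conditions. Prefixing a linear interpolation therefore lets us assume $v_0=v$.

In Lemma B.2, each $Z_t$ is now a finite union of fibers of $f$. The lemma gives $f_t$ with $f_0=f$ and $G_t\circ f_t$ arbitrarily close to $v_t$ in $H^1$. By the chain rule, $\psi_t\circ G_t\circ f_t$ is then arbitrarily close to $\psi_t\circ v_t=\psi_t\circ v$. First interpolate from $g$ to $\psi_0\circ g$, and then follow $(f_t,\psi_t\circ G_t)$. By (6), this is an $\varepsilon$-move for small $\rho$.

**Step 4: cancel the pair.** We use the following case of Morse's cancellation theorem [10]. Suppose exactly one orbit joins a saddle $P$ to a maximum $Q$ of $G$, and all other orbits ending at $Q$ come from below $G(P)-\sigma$, where $\sigma>0$. Let $O$ be an open neighborhood of the closure of $W^-(Q)\cap\{G\ge G(P)-\sigma\}$. Then some smooth $G'$ equals $G$ off $O$ and has no critical point in $O$.

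At the final time, $G_1(P)=m-\rho/2$ and $G_1(Q)=m$. Apply the theorem with $\sigma=\rho/4$ and $\bar O\subset\{|G_1-m|<\rho\}$. The extrema of $G'$ on $\bar O$ lie on $\partial O$, so $|G'-m|<\rho$ on $O$. Hence
$$\psi_1\circ G_1=\psi_1\circ G' .$$
Finally, replace $\psi_1$ by $(1-\lambda)\psi_1+\lambda\,\mathrm{id}$ for small $\lambda>0$. This map has positive derivative and equals the identity for large arguments. Its composition with $G'$ is therefore admissible and has two fewer critical points than $g$. This last $\varepsilon$-move completes the induction and the proof of Theorem 4.1. □
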